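\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\Symz}{\operatorname{Sym}^m_0}
\newcommand{\He}{H^{\mathrm e}}
\newcommand{\Ieff}{\mathcal{I}_{\mathrm{eff}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Information Loss in the Cylindrical Family:\\ a Short Proof through the Generalized Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cylindrical family a Gaussian vector is regressed on a von Mises--Fisher direction in $\sphere^{m-1}$. Aboussalah recently computed the Fisher information that maximum likelihood loses on the regression matrix. We give a shorter proof of the whole of that theorem. If $V$ is the covariance of the direction, as a function of its natural parameter, the loss is governed by the matrix $(m+1)V+\nabla^2\log\det V$. This is a cumulant identity which makes no use of the sphere. Since $\log\det V$ is radial, the two eigenvalues of the loss are read from two derivatives of one scalar function, and their high-concentration limits, $(m+1)^2/(m-1)$ and $m+1$, from the rate $\kappa^{-(m+1)}$ at which $\det V$ decays. We also show directly that the lost information converges to the squared curvature, a step that the original proof quotes from Efron and Amari.
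\end{abstract}

\section{Introduction}

A cylindrical observation, such as a set of wave measurements with a bearing, is a pair $(x,u)\in\R^d\times\sphere^{m-1}$, where $d\ge1$ and $m\ge2$. The \emph{cylindrical family} models it by
\begin{equation}\label{eq:model}
u\sim\mathrm{vMF}_m(\mu,\kappa),\qquad x=\alpha+Bu+\epsilon,\qquad \epsilon\sim\mathcal N(0,S)\ \text{independent of }u.
\end{equation}
This exponential family is curved, and its maximum-likelihood estimator carries less information than the sample. Theorem~16 of Aboussalah~\cite{source} determines the deficit. It is the result which that paper singles out as its new geometric contribution, and it is the theorem proved here. In the radial direction of $B$ the deficit is worth $m-1$ observations at $\kappa=0$, and $(m+1)^2/(m-1)$ observations as $\kappa\to\infty$.

The proof in~\cite{source} embeds the model as a graph in a larger exponential family, differentiates the graph map twice and contracts the result in a normal frame. It then diagonalizes the efficient information of a Fisher--Bingham score test, sums over an adapted basis of matrices, and finds the limits from Gamma approximations to five variances. We work instead with a single random matrix, the residual $R$ of $uu^\top$ after linear regression on $(1,u)$. The curvature is linear in $R$, and the mean square of $R$ that enters the loss can be computed for an arbitrary law of $u$.

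\subsection{Related work}

For $d=1$ and $m=2$ the model is due to Mardia and Sutton~\cite{mardiasutton}. The link between curvature and information loss is due to Efron~\cite{efron} and Amari~\cite{amari}. We use their curvature in its familiar form as a least-squares residual; see Sei~\cite[Sect.~2]{sei}. We know of no proof of the theorem other than that of~\cite{source}, and we keep three ideas from that paper. Lemma~\ref{lem:lik} restates its Pythagorean defect (Proposition~15(iii)). The matrix $R$ occurs there as an influence function (Proposition~S11). The shift of dimension from $m$ to $m+2$, which we need only to recover its notation, comes from the proof of its Proposition~14. No result of~\cite{source} is assumed.

The generalized variance $\det V$ of an exponential family was studied by Kokonendji and Seshadri~\cite{ks}. Up to constant factors, the Hessian of its logarithm is the second Koszul form of Hessian geometry~\cite{shima} and the Ricci tensor of an associated K\"ahler metric~\cite[Sect.~5]{molitor}. In that language Lemma~\ref{lem:logdet} is a moment version of the Gauss equation for a complex submanifold of projective space. In one dimension it is the identity behind Pearson's inequality between skewness and kurtosis, and fourth cumulants are also tied to a Hessian determinant in~\cite[Sect.~10]{wei}. We therefore claim only its application to information loss.

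\subsection{Contributions}

Table~\ref{tab:status} separates what is known from what is added.
\begin{enumerate}
\item \textbf{One scalar function.} Both eigenvalues of the loss, and their limits as $\kappa\to\infty$, are obtained from $\log\det V$, in the shorter closed form~\eqref{eq:short}.
\item \textbf{Fewer prerequisites.} Appendix~\ref{app:main} replaces the original proof together with its appeals to Propositions~3, 8, 14 and~15 and Theorem~13(iv) of~\cite{source}. It uses no ambient coordinates, no Fisher--Bingham law and no diagonalization of the efficient information.
\item \textbf{The limit of the information.} Appendix~\ref{app:limit} proves the assertion that~\cite{source} takes from the Efron--Amari theorem. A reader who accepts that citation needs only Appendix~\ref{app:main}.
\end{enumerate}

\begin{table}[ht]
\caption{Origin of the statements}\label{tab:status}
\centering\small
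\begin{tabular}{@{}lll@{}}
\toprule
Result & Origin & Added here\\
\midrule
Lemma~\ref{lem:lik} & \cite[Prop.~15(iii)]{source} & direct proof; use for parts (i) and (iv)\\
Lemma~\ref{lem:logdet} & classical in substance & use for the loss\\
Theorem~\ref{thm:main} & \cite[Thm.~16]{source} & the proof; formula~\eqref{eq:short}\\
Lemma~\ref{lem:tv} & Prokhorov's theorem~\cite{bc} & verification for this model\\
\bottomrule
\end{tabular}
\end{table}

\section{The cylindrical family: metric, estimator and curvature}\label{sec:setup}

\subsection{The family and its estimator}

Put $\vartheta:=\kappa\mu\in\R^m$ and $\theta:=(\alpha,B,S,\vartheta)$, with $S\succ0$. The log-density of~\eqref{eq:model} is
\begin{equation}\label{eq:logp}
\log p_\theta=-\tfrac12\epsilon^\top S^{-1}\epsilon-\tfrac12\log\det(2\pi S)+\vartheta^\top u-\psi(\vartheta),\qquad \epsilon=x-\alpha-Bu,
\end{equation}
where $\psi(\vartheta):=\log\int_{\sphere^{m-1}}e^{\vartheta^\top u}\,d\sigma(u)$. The function $\psi$ is radial, with radial derivative the Bessel ratio $A=A_m(\kappa):=I_{m/2}(\kappa)/I_{m/2-1}(\kappa)$~\cite{mardiajupp}. Hence $\eta:=\E u=A\mu$, and $V:=\cov(u)=\nabla^2\psi$ has the eigenvalue $\sigma_\parallel^2:=A'$ on $\mu$ and $\sigma_\perp^2:=A/\kappa$ on $\mu^\perp$. The cosine $t:=\mu^\top u$ has density proportional to $e^{\kappa t}(1-t^2)^{(m-3)/2}$. At $\kappa=0$, $\mu$ is any unit vector and formulas are read by continuity.

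Matrices carry the Frobenius inner product and norm. Along a tangent vector $X=(\dot\alpha,\dot B,\dot S,\dot\vartheta)$ the score is
\begin{equation}\label{eq:score}
\partial_X\log p_\theta=(\dot\alpha+\dot Bu)^\top S^{-1}\epsilon+\tfrac12\langle S^{-1}\dot SS^{-1},\epsilon\epsilon^\top-S\rangle+\dot\vartheta^\top(u-\eta).
\end{equation}
Its variance is the Fisher metric. With $C_X:=S^{-1/2}\dot BV^{1/2}$, it reads
\begin{equation}\label{eq:metric}
g(X,X)=\norm{S^{-1/2}(\dot\alpha+\dot B\eta)}^2+\norm{C_X}^2+\tfrac12\norm{S^{-1/2}\dot SS^{-1/2}}^2+\dot\vartheta^\top V\dot\vartheta.
\end{equation}

For observations $(x_n,u_n)$, $n\le N$, let $\ell_N$ be the log-likelihood, let a bar denote a sample average, and let $\bar V$ be the sample covariance of the $u_n$. All divisors are $N$. We assume that the sample covariance of the pairs $(x_n,u_n)$ is nonsingular. This is (A1)--(A2) of~\cite{source}, and it holds almost surely for $N\ge d+m+1$ because affine hyperplanes have probability zero. The two factors of the likelihood are then maximized separately in the classical way: $(\hat\alpha,\hat B)$ is the least-squares fit, $\hat S$ is its residual covariance, and $\nabla\psi(\hat\vartheta)=\bar u$. The moment left unmatched is
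\[
\Delta:=\overline{uu^\top}-\E_{\hat\vartheta}\,uu^\top=\bar V-V(\hat\vartheta).
\]
It lies in the space $\Symz$ of traceless symmetric matrices.

\subsection{Two residuals}

Let $R$ be $uu^\top$ minus its entrywise $L^2$ projection on the affine functions of $u$. As $\tr uu^\top=1$, it takes values in $\Symz$. The \emph{efficient information} of~\cite{source} is its covariance form:
\[
\Ieff[\Omega,\Omega]:=\min_{b}\Var(u^\top\Omega u-b^\top u)=\E\langle\Omega,R\rangle^2 .
\]
An even affine function on the sphere is constant, so for symmetric $\Omega$
\begin{equation}\label{eq:nondeg}
\langle\Omega,R\rangle=0\ \text{almost surely}\quad\Longrightarrow\quad\Omega\in\R I_m.
\end{equation}
Let $Z\sim\mathcal N(0,\Ieff)$ be the centred Gaussian element of $\Symz$ with the same covariance as $R$.

The second fundamental form $h(X,Y)$ of the exponential connection is the residual of $\partial_X\partial_Y\log p_\theta$ after projection in $L^2(p_\theta)$ on the span $\mathcal T$ of the constants and the scores. The \emph{squared exponential curvature} is
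\[
(\He)^2(X,X):=\sum_a\E\,h(X,e_a)^2,\qquad (e_a)\ \text{a $g$-orthonormal basis}.
\]
The function $h(X,Y)$ is a quadratic polynomial in $(x,u)$. For $\Omega\in\Symz$, the number $\He(X,Y;\Omega)$ is obtained by pairing its coefficients of $xx^\top$, $xu^\top$ and $uu^\top$ with $B\Omega B^\top$, $B\Omega$ and $\Omega$. These are the quantities of~\cite{source}, whose ambient tangent space is the space of quadratic polynomials modulo constants, with the covariance as inner product.

\section{Two identities and the information lost on the regression matrix}\label{sec:main}

The first identity isolates the part of the likelihood that is not a function of the estimator.

\begin{lemma}[Likelihood identity]\label{lem:lik}
For every $\theta$, with $D:=\hat B-B$,
\begin{equation}\label{eq:lik}
N^{-1}\ell_N(\theta)=\E_{\hat\theta}\log p_\theta-\tfrac12\tr(D^\top S^{-1}D\Delta).
\end{equation}
\end{lemma}

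The second evaluates the matrix that will turn out to be the loss.

\begin{lemma}[Generalized-variance identity]\label{lem:logdet}
Let $u$ be any bounded random vector in $\R^k$ with nonsingular covariance $V$, and let $R$ be the residual of $uu^\top$ on $(1,u)$. If $V_s$ is the covariance of $u$ under the law tilted by $e^{s^\top u}$, then
\begin{equation}\label{eq:logdet}
\E[RV^{-1}R]=(k+1)V+\nabla_s^2\log\det V_s\big|_{s=0}.
\end{equation}
\end{lemma}

For a von Mises--Fisher law, tilting translates $\vartheta$, and $\log\det V$ is the radial function
\[
f(\kappa):=\log A'+(m-1)\log(A/\kappa).
\]
To state the theorem also in its original form, we need three constants from~\cite{source}:
\[
\nu_{\mathrm{rad}}:=\frac{m}{m-1}\,\frac{\det[\E t^{i+j}]_{i,j=0}^2}{A'},\qquad
\nu_{\mathrm{cpl}}:=\frac{2AA_{m+2}'}{\kappa},\qquad
\nu_{\mathrm{tan}}:=\frac{2I_{m/2+1}}{\kappa^2I_{m/2-1}}=\frac{2AA_{m+2}}{\kappa^2}.
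\]

\begin{theorem}[{Information loss; \cite[Theorem~16]{source}}]\label{thm:main}
Let $\theta$ be any parameter, with $\kappa\ge0$. Limits in $N$ refer to independent observations from $p_\theta$.
\begin{enumerate}
\item[(i)] \emph{Observed information.} For every sample as above and every $X$, the form $g_N^{\mathrm{obs}}:=-N^{-1}\nabla^2\ell_N(\hat\theta)$ satisfies
\[
g_N^{\mathrm{obs}}(X,X)=g_{\hat\theta}(X,X)-\He_{\hat\theta}(X,X;\Delta)=g_{\hat\theta}(X,X)+\tr(\Delta\dot B^\top\hat S^{-1}\dot B).
\]
Profiling out $\alpha$ leaves the $B$-blocks $\bar V\otimes\hat S^{-1}$ for $g_N^{\mathrm{obs}}$ and $V(\hat\vartheta)\otimes\hat S^{-1}$ for $g_{\hat\theta}$. Conditionally on the directions, $\operatorname{vec}[\hat\alpha\ \hat B]$ is Gaussian with covariance $(\sum_nz_nz_n^\top)^{-1}\otimes S$, where $z_n:=(1,u_n^\top)^\top$.

\item[(ii)] \emph{Curvature.} $\sqrt N\Delta\to Z$ in distribution, and $(\He)^2(X,X)=\E\tr(Z\dot B^\top S^{-1}\dot BZV^{-1})$.

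\item[(iii)] \emph{Spectrum.} The nonzero spectrum of $g^{-1}(\He)^2$ consists of $d$ copies of the spectrum of
\[
L:=V^{-1/2}\,\E[ZV^{-1}Z]\,V^{-1/2}.
\]
The matrix $L$ has an eigenvalue $\iota_\parallel$ on $\mu$ and an eigenvalue $\iota_\perp$ on $\mu^\perp$. The corresponding tangent vectors have $\dot\alpha=-\dot B\eta$, $\dot S=0$, $\dot\vartheta=0$ and the rows of $\dot B$ in $\R\mu$ or in $\mu^\perp$. The eigenvalues depend only on $m$ and $\kappa$:
\begin{equation}\label{eq:short}
\iota_\parallel=m+1+\frac{f''}{A'},\qquad \iota_\perp=m+1+\frac{f'}{A}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:long}
\begin{gathered}
\iota_\parallel=\frac1{\sigma_\parallel^2}\Bigl[\frac{(m-1)\nu_{\mathrm{rad}}}{m\sigma_\parallel^2}+\frac{(m-1)\nu_{\mathrm{cpl}}}{2\sigma_\perp^2}\Bigr],\\
\iota_\perp=\frac1{\sigma_\perp^2}\Bigl[\frac{\nu_{\mathrm{rad}}}{m(m-1)\sigma_\perp^2}+\frac{\nu_{\mathrm{cpl}}}{2\sigma_\parallel^2}+\frac{(m+1)(m-2)\nu_{\mathrm{tan}}}{2(m-1)\sigma_\perp^2}\Bigr].
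\end{gathered}
\end{equation}
Both equal $m-1$ at $\kappa=0$. As $\kappa\to\infty$, $\iota_\parallel\to(m+1)^2/(m-1)$ and $\iota_\perp\to m+1$.

\item[(iv)] \emph{Loss.} The Fisher information $G_N$ of the statistic $\hat\theta$ satisfies $Ng-G_N\to(\He)^2$. Thus $G_N(X,X)=(N-\iota+o(1))\,g(X,X)$ along an eigenvector with eigenvalue $\iota$.
\end{enumerate}
\end{theorem}

Parts (iii) and (iv) together are part (iii) of the original statement, to which we have added~\eqref{eq:short}. Appendix~\ref{app:main} proves the two lemmas and (i)--(iii), and Appendix~\ref{app:limit} proves (iv). As a check, take $m=3$, so that $A=\coth\kappa-1/\kappa$. At $\kappa=4$, formula~\eqref{eq:short} gives $(\iota_\parallel,\iota_\perp)\approx(5.84,2.93)$, the values reported in~\cite[Fig.~S3]{source}.

\section{Discussion}

Identity~\eqref{eq:logdet} splits the loss into $m+1$ observations, common to all laws of the covariate, and a correction that records how the generalized variance changes under tilting. This accounts for the two limits. At high concentration the direction has $m-1$ variances of order $\kappa^{-1}$ and one of order $\kappa^{-2}$, so $f$ behaves like $-(m+1)\log\kappa$. The Hessian of this function is of order $\kappa^{-2}$. It is negligible against the tangential variances, and against the radial variance it adds $2(m+1)/(m-1)$ observations.

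\textbf{Limitations.} The bounds and monotonicity in $\kappa$ that~\cite{source} observes numerically are not part of its theorem, and we do not prove them. We also do not treat its results on testing and mixtures.

\textbf{Outlook.} By~\eqref{eq:short}, those numerical observations are inequalities for the derivatives of a single Bessel ratio, which may be a convenient form in which to study them.

\appendix

\section{Proofs for Section~\ref{sec:main}: the identities and the closed form}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
Put $e:=x-\hat\alpha-\hat Bu$. Under both the empirical law and $p_{\hat\theta}$, the vector $e$ has mean $0$ and covariance $\hat S$ and is uncorrelated with $u$, and $u$ has mean $\bar u$. So the moments of $(e,u)$ of order at most two agree, except that those of $uu^\top$ differ by $\Delta$. Since $\epsilon=e+(\hat\alpha-\alpha)+Du$, the log-density~\eqref{eq:logp} is a quadratic polynomial in $(e,u)$ whose term of degree two in $u$ is $-\frac12u^\top D^\top S^{-1}Du$. Comparing its two expectations gives~\eqref{eq:lik}.
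\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logdet}]
Under an invertible affine map $u\mapsto Cu+c$, both sides of~\eqref{eq:logdet} transform as $Q\mapsto CQC^\top$. So assume $\E u=0$ and $V=I_k$. The third and fourth cumulants of $u$ are $c_{iab}=\partial_i(V_s)_{ab}$ and $c_{ijab}=\partial_i\partial_j(V_s)_{ab}$, at $s=0$, and
\[
R_{ia}=u_iu_a-\delta_{ia}-\sum_bc_{iab}u_b,\qquad \E\,u_iu_ju_a^2=c_{ijaa}+\delta_{ij}+2\delta_{ia}\delta_{ja}.
\]
As $1,u_1,\dots,u_k$ are orthonormal,
\[
(\E R^2)_{ij}=\sum_a\Bigl(\E\,u_iu_ju_a^2-\delta_{ia}\delta_{ja}-\sum_bc_{iab}c_{jab}\Bigr)
=(k+1)\delta_{ij}+\tr(\partial_i\partial_jV_s)-\tr(\partial_iV_s\,\partial_jV_s).
\]
The last two terms are $\partial_i\partial_j\log\det V_s$ at $s=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)--(iii)]
By~\eqref{eq:score}, $\mathcal T$ is spanned by $1$ and the entries of $u$, $\epsilon$, $\epsilon u^\top$ and $\epsilon\epsilon^\top$. The entries of $R$ are orthogonal to $\mathcal T$, because they are orthogonal to $1$ and $u$, and $\epsilon$ is independent of $u$. When~\eqref{eq:logp} is differentiated twice, every term lies in $\mathcal T$ except the one in which both factors $\epsilon$ are differentiated, namely $-(\dot\alpha_X+\dot B_Xu)^\top S^{-1}(\dot\alpha_Y+\dot B_Yu)$. Therefore
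\begin{equation}\label{eq:h}
h(X,Y)=-\tr(R\dot B_X^\top S^{-1}\dot B_Y),\qquad \He(X,Y;\Omega)=-\tr(\Omega\dot B_X^\top S^{-1}\dot B_Y).
\end{equation}

\emph{(i)} Differentiate~\eqref{eq:lik} twice along $X$ at $\theta=\hat\theta$, where $D=0$. The first term gives $-g_{\hat\theta}(X,X)$ and the second $-\tr(\Delta\dot B^\top\hat S^{-1}\dot B)$. With~\eqref{eq:h}, this is the displayed identity. Minimizing over $\dot\alpha$ removes the first square in~\eqref{eq:metric} and leaves the stated blocks, since $V(\hat\vartheta)+\Delta=\bar V$. The conditional law is read from $[\hat\alpha\ \hat B]-[\alpha\ B]=(\sum_n\epsilon_nz_n^\top)(\sum_nz_nz_n^\top)^{-1}$.

\emph{(ii)} Let $M(\eta)$ be $\E uu^\top$ as a function of the mean. Its derivative along a vector $w$ is $\E[uu^\top\,(u-\eta)^\top V^{-1}w]$. So its first-order Taylor polynomial at $\eta$ is the linear regression function of $uu^\top$ on $u$, and
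\begin{equation}\label{eq:delta}
\Delta=\overline{uu^\top}-M(\bar u)=\bar R+O(\norm{\bar u-\eta}^2).
\end{equation}
The central limit theorem gives $\sqrt N\Delta\to Z$.

Put $\tilde R:=V^{-1/2}RV^{-1/2}$. Since $Z$ and $R$ have the same second moments, $L=\E\tilde R^2$. By~\eqref{eq:h}, $h(X,Y)=-\langle C_X\tilde R,C_Y\rangle$. By~\eqref{eq:metric}, the entries of $C_Y$ belong to a system of orthonormal coordinates of $Y$. Parseval's identity yields
\begin{equation}\label{eq:parseval}
(\He)^2(X,X)=\E\norm{C_X\tilde R}^2=\langle C_XL,C_X\rangle=\E\norm{S^{-1/2}\dot BZV^{-1/2}}^2,
\end{equation}
which is the stated trace.

\emph{(iii), eigenvalues.} In those coordinates, \eqref{eq:parseval} says that $g^{-1}(\He)^2$ acts as $C\mapsto CL$ on the second block of~\eqref{eq:metric} and as zero on the other three. Each of the $d$ rows of $C$ contributes one copy of the spectrum of $L$. Moreover $L\succ0$: if $RV^{-1/2}b=0$ almost surely, then~\eqref{eq:nondeg} applied to $\Omega=V^{-1/2}bb^\top V^{-1/2}$ gives $b=0$, as $m\ge2$. By Lemma~\ref{lem:logdet},
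\[
L=(m+1)I_m+V^{-1/2}\,\nabla_\vartheta^2\bigl[f(\norm\vartheta)\bigr]\,V^{-1/2}.
\]
On $\mu$ and $\mu^\perp$ the Hessian has the eigenvalues $f''$ and $f'/\kappa$, and $V$ has $A'$ and $A/\kappa$. This gives~\eqref{eq:short} and the eigenvectors.

\emph{(iii), limits.} At $\kappa=0$ we have $V=I_m/m$ and $R=uu^\top-I_m/m$, so $L=m^2\E R^2=(m-1)I_m$. For large $\kappa$ we use Hankel's expansion~\cite[eq.~10.40.1]{nist},
\[
I_\nu(z)=\frac{e^z}{\sqrt{2\pi z}}\Bigl(1-\frac{4\nu^2-1}{8z}+O(z^{-2})\Bigr)\qquad(z\to\infty,\ |\arg z|\le\pi/4).
\]
It gives $A(z)=1-(m-1)/(2z)+O(z^{-2})$. By Cauchy's estimate, the $j$th derivative of this remainder is $O(\kappa^{-2-j})$ on the real axis. Hence
\[
A'\sim\frac{m-1}{2\kappa^2},\qquad f'\sim-\frac{m+1}{\kappa},\qquad f''\sim\frac{m+1}{\kappa^2}.
\]
By~\eqref{eq:short}, $\iota_\perp\to m+1$ and $\iota_\parallel\to m+1+2(m+1)/(m-1)=(m+1)^2/(m-1)$.

\emph{(iii), the original notation.} It remains to check that~\eqref{eq:long} agrees with~\eqref{eq:short}. Let $\kappa>0$, and put $r:=m-1$, $P:=A_{m+2}$, $q:=P-A$ and $\rho:=r\nu_{\mathrm{rad}}/m$. As a ratio of Gram determinants, $\rho$ is the residual variance of $t^2$ on $(1,t)$. The right sides of~\eqref{eq:long} are
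\begin{equation}\label{eq:rhs}
\frac{\rho}{A'^2}+\frac{rP'}{A'}\qquad\text{and}\qquad
\frac{\rho}{(r\sigma_\perp^2)^2}+\frac{P'}{A'}+\frac{(m+1)(m-2)P}{rA}.
\end{equation}
Since $\E(1-t^2)=r\sigma_\perp^2$, the weight $\omega:=(1-t^2)/(r\sigma_\perp^2)$ turns the law of $t$ in dimension $m$ into its law in dimension $m+2$. Thus $(\log\sigma_\perp^2)'=\cov(\omega,t)=q$ and $\E\omega^2=(m+1)P/(rA)$. In particular $f'=A''/A'+rq$. Lemma~\ref{lem:logdet} for the scalar $t$, and the regression of $\omega$ on $(1,t)$, give respectively
\[
\frac{\rho}{A'^2}=2+\frac{(\log A')''}{A'},\qquad
\frac{\rho}{(r\sigma_\perp^2)^2}=\frac{(m+1)P}{rA}-1-\frac{q^2}{A'}.
\]
With $P'=A'+q'$, the first expression in~\eqref{eq:rhs} becomes $m+1+f''/A'$, and the second becomes $(m+1)P/A+(q'-q^2)/A'$. Finally $q=A'/A-1/\kappa$ gives $q'-q^2=(A''-2qA')/A$, so the second equals $m+1+f'/A$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}: the limit of the information}\label{app:limit}

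To condition on $\hat\theta$ we need more than convergence in distribution. We use Prokhorov's central limit theorem~\cite[Thms.~2.2 and~2.5]{bc}: \emph{let $\xi_1,\xi_2,\dots$ be independent and identically distributed in $\R^p$, centred, with finite nonsingular covariance $\Sigma$. If the law of some partial sum has a nonzero absolutely continuous component, then $\sqrt N\,\bar\xi\to\mathcal N(0,\Sigma)$ in total variation.}

\begin{lemma}[Normal limit in total variation]\label{lem:tv}
$\sqrt N(\hat\theta-\theta,\Delta)$ converges in total variation to $(\Gamma,Z)$, where $\Gamma$ is centred Gaussian and independent of $Z$, and its $B$-block $\Gamma_B$ has covariance $V^{-1}\otimes S$.
\end{lemma}

\begin{proof}
Fix $\eta$ at its true value and replace $\alpha$ by $a:=\alpha+B\eta$, a linear change of coordinates. Put $w:=u-\eta$ and
\[
\xi:=(\epsilon,\ \epsilon w^\top V^{-1},\ \epsilon\epsilon^\top-S,\ V^{-1}w,\ R)\in\R^d\times\R^{d\times m}\times\operatorname{Sym}^d\times\R^m\times\Symz\cong\R^p.
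\]
The five blocks are centred and mutually uncorrelated. Each has nonsingular covariance, the last by~\eqref{eq:nondeg}. So no nonzero linear function of $\xi$ is constant. As $\R^d\times\sphere^{m-1}$ is connected, the images of the differentials of $\xi$ therefore span $\R^p$. Hence $\xi_1+\dots+\xi_p$, as a function of $p$ observations, is a submersion at some point. The observations have a positive density, so Prokhorov's theorem applies.

The estimator is given by
\begin{gather*}
D=(\overline{\epsilon w^\top}-\bar\epsilon\bar w^\top)\bar V^{-1},\qquad \hat a-a=\bar\epsilon-D\bar w,\\
\hat S=\overline{\epsilon\epsilon^\top}-\bar\epsilon\bar\epsilon^\top-D\bar VD^\top,\qquad \nabla\psi(\hat\vartheta)=\eta+\bar w.
\end{gather*}
With~\eqref{eq:delta}, these formulas show that $(\hat\theta-\theta,\Delta)=\Phi(\bar\xi)$ for a fixed map $\Phi$, smooth near $0$, with $\Phi(y)=y+O(\norm y^2)$. The maps $y\mapsto\sqrt N\Phi(y/\sqrt N)$ and their local inverses tend to the identity in $C^1$ on compact sets. By the change-of-variables formula and Scheff\'e's lemma, the images of $\mathcal N(0,\cov\xi)$ under these maps tend to $\mathcal N(0,\cov\xi)$ in total variation. The same holds for the images of the law of $\sqrt N\,\bar\xi$, since a map cannot increase total variation distance.
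\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Let $U:=\partial_X\ell_N(\theta)$. The score of the statistic $\hat\theta$ is $\E[U\mid\hat\theta]$, as one sees by differentiating the probability of an event determined by $\hat\theta$ under the integral (cf.~\cite[Thm.~7]{pollard}). So $(Ng-G_N)(X,X)=\E\Var(U\mid\hat\theta)$. Let $F:=\{\norm D\le1\}$, an event determined by $\hat\theta$. Differentiating~\eqref{eq:lik} once shows that $1_FU$ is a function of $\hat\theta$ plus
\[
W_N:=1_F\,N\tr\bigl\{(\dot B+\tfrac12\dot SS^{-1}D)^\top S^{-1}D\Delta\bigr\}.
\]

\emph{Moments.} Since $\Delta$ is bounded and $\Phi(y)=O(\norm y)$ near $0$, we have $\min(1,\norm D)+\norm\Delta\le c\norm{\bar\xi}$ for a constant $c$. Also $\E\norm{\bar\xi}^{2j}=O(N^{-j})$ for every integer $j\ge1$. Hence $\mathbb P(F^c)=O(N^{-3})$, and $W_N$ is bounded in $L^4$. The event $F^c$ contributes at most $\{\E U^4\,\mathbb P(F^c)\}^{1/2}=O(N^{-1/2})$ to $\E\Var(U\mid\hat\theta)$. Therefore
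\[
(Ng-G_N)(X,X)=\E W_N^2-\E\varphi_N+o(1),\qquad \varphi_N:=W_N\,\E[W_N\mid\hat\theta].
\]

\emph{The first term.} By Lemma~\ref{lem:tv}, $W_N$ converges in distribution to
\[
\tr(\dot B^\top S^{-1}\Gamma_BZ)=\bigl\langle S^{-1/2}\dot BZV^{-1/2},\ S^{-1/2}\Gamma_BV^{1/2}\bigr\rangle.
\]
The last matrix has independent standard normal entries and is independent of $Z$. The $L^4$ bound and~\eqref{eq:parseval} give $\E W_N^2\to(\He)^2(X,X)$.

\emph{The second term.} Let $Q_N$ and $Q_N'$ be the laws of $\sqrt N(\hat\theta-\theta,\Delta)$ and $\sqrt N(\hat\theta-\theta,-\Delta)$. By Lemma~\ref{lem:tv} they have the same limit in total variation, so the mass $\delta_N$ of $|Q_N-Q_N'|$ tends to $0$. The variable $\varphi_N$ is a function of $\sqrt N(\hat\theta-\theta,\Delta)$ that is odd in $\Delta$, and it is bounded in $L^2$. By the Cauchy--Schwarz inequality,
\[
2|\E\varphi_N|=\Bigl|\int\varphi_N\,d(Q_N-Q_N')\Bigr|\le(2\delta_N\,\E\varphi_N^2)^{1/2}\to0.\qedhere
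\]
\end{proof}

\end{document}
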